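# Retraining Against Spurious Correlations in High Dimensional Regression: The Limits of Reweighting and the Role of the Number of Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A popular remedy for spurious correlations is to train several models in sequence, letting each one reweight or relabel the data for the next. We determine how much this can achieve in the Gaussian regression model of Bombari and Mondelli, when the parameters outnumber the samples by a constant factor. First, we consider $k$ rounds of ridge-penalized convex risk minimization, with losses that depend on earlier rounds in an arbitrary measurable way. We show that the output is dominated by a linear combination of $k$ ordinary ridge estimators: asymptotically, the combination has the same spurious correlations $\mathcal C$ and no larger test loss $\mathcal L$. Next, we prove that two rounds are necessary and sufficient to remove $\mathcal C$ when the core feature is isotropic. Finally, we show that no fixed number of rounds suffices in general. For every procedure that is blind to the position of the spurious feature, we construct data on which $|\mathcal C|$ is at least of order $\rho^k$ times the reduction in test loss. The base $\rho$ is explicit and optimal.

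## 1 Introduction

Trained models often lean on features that accompany the label without determining it, such as the background of an image. When nobody has annotated these features, a common strategy is to let a first model find the difficult samples and to train a second model that pays more attention to them. The best known example is *Just Train Twice* (JTT) [2].

Bombari and Mondelli [1] give a tractable model of the phenomenon. The input consists of a core feature $x$ and a spurious feature $y$. Their measure $\mathcal C$ is the covariance between the label and the prediction made after $x$ is replaced by an independent copy. They compute $\mathcal C$ for ridge regression and prove a trade-off with the test loss $\mathcal L$ along the ridge path. They close by proposing to improve on a single fit by training several differently regularized models and using them as extra supervision, as in JTT.

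We find how far this proposal can go. The learner may solve $k$ convex problems on the same data, and it may choose each loss after seeing all earlier solutions. The losses need not be smooth or separable, and the choice need not be continuous. Our results are as follows.

- **Reweighting reduces to ensembling (Theorem 1).** Every such procedure is dominated by a linear combination of $k$ ridge estimators, all trained on the original labels with uniform weights.
- **For an isotropic core, training twice is necessary and sufficient (Proposition 5.1).** No single fit has a smaller spurious share than ridgeless regression, while two fits can cancel $\mathcal C$.
- **In general, $k$ rounds leave a spurious share of order $\rho^k$ (Theorem 2).** This gives a trade-off between $\mathcal C$ and $\mathcal L$ for all procedures that are blind to the position of $y$. A non-adaptive ensemble attains this share up to a factor independent of $k$ (Proposition 5.2).

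## 2 Related work

**Reweighting and spurious correlations.** JTT [2] and automatic feature reweighting [3] derive sample weights from a first model. Weights fixed in advance are analyzed in [4, 6]. Zhai et al. [5] show that, with little or no regularization, a broad class of reweighting schemes ends close to the unweighted solution. Our results allow any regularization, including the range in which retraining does change $\mathcal C$. Methods that transform the inputs, such as whitening [7], lie outside our class.

**High-dimensional regression with data reuse.** A single convex fit is well understood [8, 9], and for regular separable losses the fact that it acts through one effective ridge parameter can be read from [9]. Celentano and Montanari [11] analyze two regressions by conditioning on the first. State evolution for sequences of optimization problems on isotropic Gaussian data is developed in [12]. Cui and Lu [13] obtain explicit equations for two stages with smooth losses. These works describe a given procedure, whereas we bound all procedures at once.

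Like [11, 12], we build on Bolthausen's conditioning technique [14]. Our addition is an entropy bound that survives arbitrary measurable adaptivity. The use of monotonicity to bound derivatives, followed by integration by parts, follows Bellec and Shen [10]. The use of the remaining rotational symmetry is familiar from vector approximate message passing [15].

**Limits of iterative methods.** With unweighted quadratic losses, repeated self-distillation is exactly a rational spectral filter [16, 17]. The closest lower bound we know is due to Lecoiu, Mukherjee and Sur [17], who show that self-distillation needs $s$ steps to minimize the test loss under $s$ spikes. Theorem 1 extends the rational structure, asymptotically, to all convex retraining. Lower bounds for first-order methods on random data appear in [19]; there a step is a matrix-vector product rather than a complete fit. Our hard instance adapts the Chebyshev construction for linear equations [18]. The optimality of coalescing real poles has a precedent in [20].

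## 3 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|v\|_\Sigma^2=v^\top\Sigma v$. Limits are taken as $n,d\to\infty$ with $k$ fixed, and *w.h.p.* means with probability $1-o(1)$. Constants $C,c>0$ do not depend on $n,d$.

**Setting.** The inputs are $z_i=[x_i^\top,y_i^\top]^\top\in\mathbb R^{2d}$ and the labels are $g_i=z_i^\top\theta^*+\epsilon_i$. Here $\theta^*=[\theta_x^{*\top},0]^\top$ is a unit vector. We call $(\Sigma,\theta^*)$ an *instance*, where $\Sigma$ is the input covariance, with blocks $\Sigma_{xx},\Sigma_{xy},\Sigma_{yx},\Sigma_{yy}$.

**Assumption 1 (Data distribution).** *The $z_i\sim\mathcal N(0,\Sigma)$ and $\epsilon_i\sim\mathcal N(0,\sigma^2)$ are independent, with $\sigma>0$ fixed, $cI\preceq\Sigma\preceq CI$ and $\operatorname{tr}\Sigma=2d$. Moreover, $2d/n\to\gamma\in(1,\infty)$.*

We take $\gamma>1$ because, for $2d<n$, one least-squares fit already has $\mathcal C=0$ in expectation [1, Proposition 4.1].

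Let $Z,G,\mathcal E$ collect the inputs, labels and noise. Set $X=Z/\sqrt n$, $\bar g=G/\sqrt n$ and $K=XX^\top$. The ridge estimator and its population counterpart are
$$\hat\theta_{\rm LR}(\lambda)=X^\top(K+\lambda I)^{-1}\bar g,\qquad \theta^\tau=\Sigma(\Sigma+\tau I)^{-1}\theta^*.$$
For $\lambda\ge0$, let $\tau(\lambda)$ be the positive solution of
$$1-\frac\lambda\tau=\frac1n\operatorname{tr}\big(\Sigma(\Sigma+\tau I)^{-1}\big).\tag{3.1}$$
It increases with $\lambda$. By [8, Theorem 2.3], for bounded deterministic $v$ and deterministic $\lambda$ in a fixed compact subset of $(0,\infty)$,
$$v^\top\big(\hat\theta_{\rm LR}(\lambda)-\theta^{\tau(\lambda)}\big)\to0\quad\text{in probability.}\tag{3.2}$$

**Spurious correlations.** Let $P_y$ project on the last $d$ coordinates, and let $\tilde x$ be an independent copy of $x$. Following [1],
$$\mathcal C(\theta)=\operatorname{Cov}\big([\tilde x^\top,y^\top]\theta,\,g\big)=\theta^\top P_y\Sigma\theta^*,\qquad \mathcal L(\theta)=\sigma^2+\|\theta-\theta^*\|_\Sigma^2.$$
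Shrinking $\theta$ reduces $\mathcal C$ trivially. We therefore compare it with $\mathcal A(\theta)=\operatorname{Cov}(z^\top\theta,g)=\theta^\top\Sigma\theta^*$, and call $|\mathcal C|/|\mathcal A|$ the *spurious share*. Note that
$$\mathcal L(0)-\mathcal L(\theta)=2\mathcal A(\theta)-\|\theta\|_\Sigma^2.\tag{3.3}$$

**Retraining.** In round $j=1,\dots,k$, a *$k$-round procedure* chooses a closed proper convex function $\ell_j:\mathbb R^n\to(-\infty,\infty]$ and solves
$$\theta_j=\arg\min_\theta\ \ell_j(X\theta)+\tfrac12\|\theta\|^2.\tag{3.4}$$
It observes the weights $\theta_j$, the training predictions $X\theta_j$, and the dual vector $r_j$ defined by $\theta_j=X^\top r_j$. It finally outputs some $\hat\theta\in\operatorname{span}(\theta_1,\dots,\theta_k)$.

Every choice may depend measurably on $G$, on earlier observations and on independent randomness. The rules may also depend on the instance, so validation sets are allowed.

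For example, weighted ridge regression corresponds to $\ell(t)=\sum_iw_i(t_i-\bar g_i)^2/(2\lambda)$, and JTT chooses the $w_i$ by thresholding earlier residuals. The definition also covers pseudo-labels, boosting, subsampling, distributionally robust losses and minimum-norm interpolation. A single gradient step is a round with a linear $\ell_j$.

## 4 Precise analysis for retraining

**Warm-up: refitting the residuals.** Fit ridge regression with parameter $\lambda_1$, then fit its residuals with parameter $\lambda_2\ne\lambda_1$. By the resolvent identity, the second model is
$$\frac{\lambda_1}{\lambda_1-\lambda_2}\big(\hat\theta_{\rm LR}(\lambda_2)-\hat\theta_{\rm LR}(\lambda_1)\big).$$
Two separate fits of the original labels would have given the same result.

**General case.** Sample weights do not commute with $K$, so this algebra fails for JTT. Its conclusion nevertheless survives.

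**Theorem 1.** *Let Assumption 1 hold. Fix a $k$-round procedure, $\varepsilon>0$, and a bounded number of deterministic vectors $v$ and symmetric matrices $\Sigma'$ of bounded norm. There are a finite set $\Lambda\subset(0,\infty)$ and a constant $C$, both independent of $n$, such that w.h.p. some*
$$\bar\theta=\sum_{l=1}^kc_l\,\hat\theta_{\rm LR}(\lambda_l),\qquad\lambda_l\in\Lambda,\quad|c_l|\le C\|\hat\theta\|,$$
*satisfies, for all the given $v$ and $\Sigma'$,*
$$|v^\top(\hat\theta-\bar\theta)|\le\varepsilon\|\hat\theta\|,\qquad|\bar\theta^\top\Sigma'(\hat\theta-\bar\theta)|\le\varepsilon\|\hat\theta\|^2.\tag{4.1}$$

Take $v\in\{P_y\Sigma\theta^*,\Sigma\theta^*\}$ and $\Sigma'=\Sigma$. For outputs of bounded norm, (4.1) gives
$$\mathcal C(\hat\theta)=\mathcal C(\bar\theta)+O(\varepsilon),\qquad\mathcal L(\hat\theta)=\mathcal L(\bar\theta)+\|\hat\theta-\bar\theta\|_\Sigma^2+O(\varepsilon).$$
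In words, whatever a procedure adds to the ensemble $\bar\theta$ leaves $\mathcal C$ unchanged and can only raise $\mathcal L$. The same holds for the out-of-distribution loss, on including $\Sigma'=\operatorname{diag}(\Sigma_{xx},\Sigma_{yy})$ and $v=\Sigma'\theta^*$. Thus, on every instance, the best trade-off available in $k$ rounds is that of $k$ ridge estimators combined with signed coefficients.

**Proof sketch.** There are three steps; the details are in Appendix B.

*Step 1.* The datasets that produce a given history fill an affine space, apart from singular points. The conditional law on this space is not Gaussian in general, because each fit contributes a Jacobian. We integrate by parts along these affine spaces and show that the relative entropy with respect to the Gaussian law is $O(k^2)$ in every dimension (Lemma B.2). The history is frozen throughout, so the learner's rules are never differentiated.

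*Step 2.* Under the Gaussian law, we may rotate the unexplored directions of $\mathbb R^n$. A second integration by parts shows that the next fit acts as a single resolvent $(\omega K+(1-\omega)I)^{-1}$, when tested against vectors that rotate with the data. Convexity forces $\omega\in[0,1]$ (Lemma B.3).

*Step 3.* Induction and partial fractions turn the $k$ resolvents into $k$ ridge estimators (Lemma B.5).

## 5 Role of the number of rounds

A learner that knows $P_y\Sigma\theta^*$ can cancel the scalar $\mathcal C$ by combining two models. Methods without annotations do not have this information.

We call a procedure *blind* if, whenever $R$ is orthogonal and $(R\Sigma R^\top,R\theta^*)$ is an instance, its output there has the law of $R\hat\theta$. This holds for any rule based on labels, on training or in-distribution validation predictions, and on inner products between fitted weights. A blind procedure may also know the eigenvalues of $\Sigma$ and the mass of $\theta^*$ in each eigenspace. The results of this section are proved in Appendix C.

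**Isotropic core feature.** We begin with the case $\Sigma_{xx}=I$, in which the trade-off of [1, Proposition 5.3] is proved.

**Proposition 5.1.** *Let Assumption 1 hold, with $\Sigma_{xx}=I$ and $\|\Sigma_{yx}\theta_x^*\|=\Omega(1)$. Then the ridgeless share $\mathcal S_0=\mathcal C(\theta^{\tau(0)})/\mathcal A(\theta^{\tau(0)})$ is $\Omega(1)$, and the following hold.*

*(i) For every $\varepsilon>0$, every one-round procedure satisfies $|\mathcal C(\hat\theta)|\ge\mathcal S_0|\mathcal A(\hat\theta)|-\varepsilon\|\hat\theta\|$ w.h.p.*

*(ii) Some blind two-round procedure has $\mathcal C(\hat\theta)\to0$ in probability and $\mathcal L(0)-\mathcal L(\hat\theta)=\Omega(1)$ w.h.p.*

**General core feature.** For $0<a<b$, let $\mathcal P(a,b)$ consist of the instances in which $\theta^*$ is spanned by eigenvectors of $\Sigma$ with eigenvalues in $[a,b]$. Set
$$\tau_0=\gamma-1,\qquad\chi=\frac{b(a+\tau_0)}{a(b+\tau_0)},\qquad\rho=\frac{\sqrt\chi-1}{\sqrt\chi+1}.$$

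**Theorem 2.** *For every $\delta\in(0,1)$ there is $c_0>0$, depending only on $\delta$, $a/\tau_0$ and $b/\tau_0$, with the following property. Fix any $k\ge1$, any $\varepsilon>0$ and any blind $k$-round procedure. There is a sequence of instances in $\mathcal P(a,b)$ satisfying Assumption 1 such that, for large $n$ and with probability at least $1-\delta$,*
$$|\mathcal C(\hat\theta)|\ge c_0\,\rho^k\,|\mathcal A(\hat\theta)|-\varepsilon\|\hat\theta\|,\tag{5.1}$$
$$|\mathcal C(\hat\theta)|\ge\frac{c_0}2\,\rho^k\,\big(\mathcal L(0)-\mathcal L(\hat\theta)\big)-\varepsilon.\tag{5.2}$$

In words, any progress on the test loss brings a proportional amount of spurious correlations. In the hard instances, only one coordinate of $y$ is correlated with $x$, and all but $k+1$ eigenvalues of $\Sigma$ equal $1+O(1/d)$. The rate cannot be improved.

**Proposition 5.2.** *For every $k$ there is a blind, non-adaptive combination $\hat\theta$ of $k$ ridge estimators such that, on every sequence in $\mathcal P(a,b)$ satisfying Assumption 1, w.h.p.*
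$$|\mathcal C(\hat\theta)|\le3\sqrt{b/a}\,\rho^k\|\theta^*\|_\Sigma^2,\qquad\mathcal A(\hat\theta)\ge(1-3\rho^k)\|\theta^*\|_\Sigma^2.\tag{5.3}$$
*On the instances constructed for Theorem 2, it also satisfies w.h.p.*
$$\mathcal L(\hat\theta)-\sigma^2\le9\rho^{2k}\|\theta^*\|_\Sigma^2+\frac{C_k\,\mathcal L(0)}{(\sqrt\gamma-1)^2},\tag{5.4}$$
*where $C_k$ depends only on $k$, $a/\tau_0$ and $b/\tau_0$. On those same instances, a blind combination of $k+1$ ridge estimators has $\mathcal C\to0$ and $\mathcal A\to\|\theta^*\|_\Sigma^2$ in probability.*

We draw three consequences.

*(i) Number of rounds.* To guarantee a spurious share of at most $\eta$ on $\mathcal P(a,b)$ while learning a non-trivial predictor, it is necessary and sufficient to use
$$k=\frac{\log(1/\eta)}{\log(1/\rho)}+O(1)$$
rounds as $\eta\to0$. For large $\chi$, the leading term is about $\frac12\sqrt\chi\log(1/\eta)$.

*(ii) Over-parameterization and simplicity.* The quantity $\chi$ increases from $1$ to $b/a$ as $\gamma$ goes from $1$ to $\infty$. It also increases with $b$, in line with the view in [1] that high-variance directions are the simple ones.

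*(iii) The obstruction is the number of fits.* One more round removes $\mathcal C$ from the hard instance. Furthermore, when $\gamma$ is large with $k$, $a/\tau_0$ and $b/\tau_0$ fixed, the last term of (5.4) is a negligible fraction of $\mathcal L(0)$. Hence the rate in (5.2) is attained as well.

## 6 Conclusions

In over-parameterized Gaussian regression, $k$ rounds of convex retraining are worth no more than $k$ ridge fits, and they leave a worst-case spurious share of order $\rho^k$. Beating this rate requires something outside our model, such as annotations, a different penalty, or direct processing of the inputs.

Our statements are asymptotic with $k$ fixed. They count every step of an early-stopped run as a round, and the upper bounds are tuned with population spectral information. Whether the same limit holds for the random features model of [1] remains open.

## References

[1] S. Bombari, M. Mondelli. Spurious correlations in high dimensional regression: the roles of regularization, simplicity bias and over-parameterization. arXiv:2502.01347, 2025.

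[2] E. Z. Liu et al. Just train twice: improving group robustness without training group information. ICML, 2021.

[3] S. Qiu, A. Potapczynski, P. Izmailov, A. G. Wilson. Simple and fast group robustness by automatic feature reweighting. ICML, 2023.

[4] S. Sagawa, A. Raghunathan, P. W. Koh, P. Liang. An investigation of why overparameterization exacerbates spurious correlations. ICML, 2020.

[5] R. Zhai, C. Dan, Z. Kolter, P. Ravikumar. Understanding why generalized reweighting does not improve over ERM. ICLR, 2023.

[6] N. Stromberg, C. Thrampoulidis, L. Sankar. Thumb on the scale: optimal loss weighting in last layer retraining. arXiv:2506.20025, 2025.

[7] F. Holstege, B. Wouters, N. van Giersbergen, C. Diks. Whitening improves robustness to spurious correlations in linear probes. arXiv:2609.39177, 2026.

[8] Q. Han, X. Xu. The distribution of ridgeless least squares interpolators. arXiv:2307.02044, 2023.

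[9] B. Loureiro et al. Learning curves of generic features maps for realistic datasets with a teacher-student model. NeurIPS, 2021.

[10] P. Bellec, Y. Shen. Derivatives and residual distribution of regularized M-estimators with application to adaptive tuning. COLT, 2022.

[11] M. Celentano, A. Montanari. CAD: debiasing the Lasso with inaccurate covariate model. arXiv:2107.14172, 2021.

[12] M. Celentano, C. Cheng, A. Pananjady, K. A. Verchand. State evolution beyond first-order methods I: rigorous predictions and finite-sample guarantees. Preprint, 2025.

[13] H. Cui, Y. M. Lu. Asymptotic theory of iterated empirical risk minimization, with applications to active learning. arXiv:2601.23031, 2026.

[14] E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. Comm. Math. Phys., 2014.

[15] S. Rangan, P. Schniter, A. Fletcher. Vector approximate message passing. IEEE Trans. Inf. Theory, 2019.

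[16] D. Pareek, S. Du, S. Oh. Understanding the gains from repeated self-distillation. NeurIPS, 2024.

[17] R. Lecoiu, D. Mukherjee, P. Sur. Self-distillation is optimal among spectral shrinkage estimators. arXiv:2605.17778, 2026.

[18] A. Nemirovsky. Information-based complexity of linear operator equations. J. Complexity, 1992.

[19] M. Celentano, A. Montanari, Y. Wu. The estimation error of general first order methods. COLT, 2020.

[20] P. Borwein. Rational approximations with real poles to $e^{-x}$ and $x^n$. J. Approx. Theory, 1983.

[21] K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. Handbook of the Geometry of Banach Spaces, 2001.

[22] N. Halko, P.-G. Martinsson, J. Tropp. Finding structure with randomness. SIAM Review, 2011.

[23] L. Gross. Logarithmic Sobolev inequalities. Amer. J. Math., 1975.

[24] E. Meckes. The Random Matrix Theory of the Classical Compact Groups. Cambridge University Press, 2019.

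## A Additional notation and standard facts

For a subspace $U$, we write $P_U$ for its orthogonal projector and $P_U^\perp=I-P_U$. Matrices carry the Frobenius inner product. We use four standard facts.

**(F1)** Let an $n\times m$ matrix have i.i.d. $\mathcal N(0,1/n)$ entries, with $m/n\to\gamma>1$. W.h.p. its singular values lie in $[\sqrt\gamma-1-o(1),\sqrt\gamma+1+o(1)]$. The largest one and the inverse of the smallest have $O(1)$ moments of each fixed order [21; 22, Appendix A].

**(F2)** Let $Q$ be Gaussian with covariance $I/n$, and let $\pi=fQ$ be a probability measure with weak gradient $\nabla f=f\beta$. Then $\operatorname{KL}(\pi\|Q)\le\frac1{2n}\int\|\beta\|^2d\pi$ [23].

**(F3)** For Haar measure on $SO(m)$ and Lipschitz $f$, we have $\operatorname{Var}f\le\frac Cm\mathbb E\|\nabla f\|_F^2$ [24, Chapter 5].

**(F4)** For any event $E$, $\mathbb P(E)\log(1/\mathbb Q(E))\le\operatorname{KL}(\mathbb P\|\mathbb Q)+\log2$. This follows from the data processing inequality.

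## B Proofs for retraining

Define
$$W=\big[X\Sigma^{-1/2},\ \mathcal E/(\sigma\sqrt n)\big],\qquad\Gamma=\operatorname{diag}(\Sigma,0),\qquad q_0=(\Sigma^{1/2}\theta^*,\sigma).$$
Then $W$ has i.i.d. $\mathcal N(0,1/n)$ entries, $K=W\Gamma W^\top$ and $\bar g=Wq_0$. The open set $\Omega=\{W:K\succ0\}$ has probability one. By (F1), for a large constant $\kappa\ge1$, w.h.p. $W$ lies in
$$\mathcal G=\{W:\ \kappa^{-1}I\preceq K\preceq\kappa I,\ \|W\|\le\kappa\}.$$

On $\Omega$, the map $(t,u)\mapsto tq_0+\Gamma W^\top u$ is injective. Indeed, the last coordinate of the image is $t\sigma$, and $W\Gamma W^\top u=Ku$. The same two observations give, on $\mathcal G$,
$$\|tq_0+\Gamma W^\top u\|\ge c\,(|t|+\|u\|).\tag{B.1}$$

On $\Omega$ the matrix $X$ is onto, so the optimality condition for (3.4) reads $-r_j\in\partial\ell_j(Kr_j)$. Measurability of a procedure means that $r_j$ is a Borel function of $K$ and the preceding history, and that the output is a Borel function of the final history.

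**Lemma B.1.** *Fix a closed proper convex $\ell$. For $K\succ0$, the inclusion $-r\in\partial\ell(Kr)$ has a unique solution $r(K)$, and*
$$\|r(K)-r(K')\|\le\|K^{-1}\|\,\|(K-K')r(K')\|.\tag{B.2}$$
*In particular, $r$ is locally Lipschitz. Suppose that $K$ depends smoothly on a parameter, and that $r$ is differentiable in this parameter at some point. Then there is a matrix $M$ such that, in every direction at that point, $dr=-M(dK)r$, and*
$$\|M\|\le\|K^{-1}\|,\qquad0\le\operatorname{tr}(MK)\le n,\qquad\operatorname{tr}M\ge\operatorname{tr}(MK)/\|K\|.\tag{B.3}$$

*Proof.* Existence follows from (3.4) with $X=K^{1/2}$. Monotonicity of $\partial\ell$ gives $\langle r-r',Kr-K'r'\rangle\le0$, which implies (B.2) and uniqueness.

At a point of differentiability, it also gives $\langle dr,(dK)r+K\,dr\rangle\le0$. Set $p=-K^{1/2}dr$ and $p'=K^{-1/2}(dK)r$, both linear in the direction. The inequality says that $\|2p-p'\|\le\|p'\|$. Hence $p'\mapsto2p-p'$ is a well-defined linear contraction on a subspace. Extend it by zero on the orthogonal complement to a contraction $J$, and put
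$$M=\tfrac12K^{-1/2}(I+J)K^{-1/2}.$$
The symmetric part of $(I+J)/2$ lies between $0$ and $I$, which gives (B.3). This choice of $M$ is a Borel function of the derivatives. ∎

Let $\mathcal F_j$ be generated by the learner's randomness, by $\bar g$, and by $(r_i,W^\top r_i,Kr_i)_{i\le j}$. It contains everything the learner has seen. Define
$$U_j=\operatorname{span}(r_i)_{i\le j},\qquad V_j=\mathbb Rq_0+\Gamma W^\top U_j,\qquad L_j=\{A:P_{U_j}A=0,\ AP_{V_j}=0\}.$$
The affine space $H_j=W+L_j$ is $\mathcal F_j$-measurable. Let $Q_j$ be the probability measure on $H_j$ with density proportional to $e^{-n\|W\|_F^2/2}$. Let $\pi_j$ be the conditional law of $W$ given $\mathcal F_j$.

**Lemma B.2.** *We have $\mathbb E\operatorname{KL}(\pi_j\|Q_j)\le Cj^2$.*

*Proof.* Say that a probability measure $\pi$ on an affine space $H$ with direction $L$ has *drift* $\beta:H\to L$ if
$$\int\big(\operatorname{div}_LY+\langle\beta-nW,Y\rangle\big)\,d\pi=0\qquad\text{for all }Y\in C_c^\infty(H;L).\tag{B.4}$$
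Suppose that $\beta$ and $W$ are square-integrable. Then the distributional gradient of $\pi$ is a finite measure, so $\pi$ is absolutely continuous. By (B.4), its density $f$ with respect to the Gaussian measure has weak gradient $f\beta$. Absolute continuity also extends (B.4), by mollification, to Lipschitz fields with compact support.

We show by induction that $\pi_j$ almost surely has a drift satisfying
$$\|\beta_j\|_F\le2j\,\|K^{-1}\|\,\|W\Gamma\|_F.\tag{B.5}$$
Since $\|W\Gamma\|_F^2\le n\|W\|^2\|\Sigma\|^2$, the lemma then follows from (F1) and (F2). For $j=0$, we have $\pi_0=Q_0$.

Freeze the history up to round $j$, and drop the index $j$. The next loss is now fixed. Its response $r=r(W)$ and $q=\Gamma W^\top r$ are locally Lipschitz on $H\cap\Omega$.

Suppose first that $r(W)\in U$ at some point. The products of this vector with $K$ and with $W^\top$ are constant on $H$. By (B.2), the response is constant too. The round then reveals nothing, and $\pi_{j+1}=\pi_j$.

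Otherwise, $r^\perp=P_U^\perp r$ never vanishes. Neither does $q^\perp=P_V^\perp q$, by the injectivity noted before (B.1). Put $u=r^\perp/\|r^\perp\|$ and $e=q^\perp/\|q^\perp\|$. The orthogonal projection of $L$ onto $L'=L_{j+1}$ is
$$\Pi A=(I-uu^\top)A(I-ee^\top).$$
For $A\in L'$ we have $A^\top r=0$ and $Aq=0$, so $K(W+A)r=K(W)r$. By (B.2), the new observation $T=(r,W^\top r,Kr)$ is constant on $(W+L')\cap\Omega$. Hence so is $\Pi$.

Take $Y\in C_c^\infty(H\cap\Omega;L)$ and set $F=\Pi Y$. We compute $\operatorname{div}_LF$ at a point where $r$ is differentiable on $H$, with $M$ as in Lemma B.1. The directions in $L'$ contribute $\operatorname{div}_{L'}F$. The orthogonal complement of $L'$ in $L$ has an orthonormal basis made of three kinds of matrices $N$. In each case we differentiate the identities $Fe=0$ and $F^\top u=0$.

- *$N=he^\top$ with $h\perp U+\mathbb Ru$.* Here $N^\top r=0$ and $(\partial_NK)r=\|q^\perp\|h$. Thus $\partial_Nq=-\|q^\perp\|\Gamma W^\top Mh$, and
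$$\langle\partial_NF,N\rangle=-h^\top F\,\partial_Ne=h^\top F\Gamma W^\top Mh.$$
- *$N=uv^\top$ with $v\perp V+\mathbb Re$.* Here $Nq=0$ and $(\partial_NK)r=\|r^\perp\|W\Gamma v$. Thus
$$\langle\partial_NF,N\rangle=-(\partial_Nu)^\top Fv=(MW\Gamma v)^\top Fv.$$
- *$N=ue^\top$.* The contribution is $-u^\top F\,\partial_Ne=0$.

The possibly small norms $\|r^\perp\|$ and $\|q^\perp\|$ have cancelled. Summing,
$$\operatorname{div}_LF=\operatorname{div}_{L'}F+\langle(M+M^\top)W\Gamma,F\rangle.$$

Set $\beta'=\Pi\big(\beta+P_U^\perp(M+M^\top)W\Gamma P_V^\perp\big)$, which obeys (B.5) with $j+1$. Apply (B.4) to the Lipschitz field $\phi(T)F$, with $\phi$ smooth. Since $F\in L'$, the derivative of $\phi(T)$ along $F$ vanishes. As $\phi$ is arbitrary,
$$\mathbb E_\pi\big[\operatorname{div}_{L'}F+\langle\beta'-nW,F\rangle\ \big|\ T\big]=0\quad\text{a.s.}$$

Use this for countably many $Y$, chosen $C^1$-dense among the fields supported in each member of a compact exhaustion of $H\cap\Omega$. Every field in $C_c^\infty(H_{j+1}\cap\Omega;L')$ extends to one in $C_c^\infty(H\cap\Omega;L)$. So, almost surely, $\pi_{j+1}$ satisfies (B.4) with drift $\beta'$ for all fields supported in $\Omega$.

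To remove this restriction, multiply a general field by $\phi_0(\eta\operatorname{tr}K^{-1})$, where $\phi_0\in C_c^\infty(\mathbb R)$ equals $1$ near $0$. The extra divergence term is at most a constant times $\eta\|\nabla\operatorname{tr}K^{-1}\|_F$. By (F1), this gradient is almost surely $\pi_{j+1}$-integrable. Letting $\eta\to0$ completes the induction. ∎

Let $\mathbb Q_j$ be the joint law obtained by running $j$ rounds and then redrawing $W$ from $Q_j$. By Lemma B.2 and (F4), for events $E_n$ determined by this history and $W$,
$$\mathbb Q_j(E_n\cap\mathcal G)\to0\quad\Longrightarrow\quad\mathbb P(E_n)\to0.\tag{B.6}$$

Let $u_i$ be the normalization of $P_{U_{i-1}}^\perp r_i$, or $0$ if this vector vanishes. Set
$$B_j=[\bar g,u_1,\dots,u_j,Ku_1,\dots,Ku_j],\qquad S_j=\operatorname{range}B_j=U_j+WV_j.$$
Both are $\mathcal F_j$-measurable.

A *probe* is a deterministic map $\xi(W)\in\mathbb R^n$ with $\xi(OW)=O\xi(W)$ for all orthogonal $O$. We require it to be bounded and Lipschitz on each operator-norm ball, uniformly in $n$. Examples are $\bar g$ and $Xv$. Probes remain probes after multiplication by $K$, by $X\Sigma'X^\top$, or by $(K+\lambda I)^{-1}$ with fixed $\lambda>0$.

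**Lemma B.3.** *Write $K_\omega=\omega K+(1-\omega)I$. Fix $j<k$, finitely many probes and $\varepsilon>0$. W.h.p. there is $\omega\in[0,1]$ such that $|\langle\xi,P_{S_j}^\perp K_\omega u_{j+1}\rangle|\le\varepsilon$ for all these probes.*

*Proof.* We use (B.6). Freeze the history, write $u=u_{j+1}$, and assume that $u\neq0$. Rotations fixing $S_j$ pointwise preserve $H_j$, $Q_j$ and $\mathcal G$. It therefore suffices to treat $W=OW_0$, uniformly over $W_0\in H_j\cap\mathcal G$, where $O$ is Haar on $SO(S_j^\perp)$. Let $(e_p)_{p\le m}$ be an orthonormal basis of $S_j^\perp$, so that $m=n-O(1)$.

For a skew matrix $A$ vanishing on $S_j$, let $\partial_A$ denote differentiation along $O\mapsto e^{tA}O$. Put $v=P_{S_j}^\perp\xi$. Then $\partial_Av=Av$ and $\partial_AK=AK-KA$. The function $u$ is Lipschitz on the compact group. Since $A$ annihilates $U_j+KU_j$, Lemma B.1 gives, almost everywhere,
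$$\partial_Au=-P_{U_{j+1}}^\perp M(AK-KA)u.\tag{B.7}$$

Sum the identities $\mathbb E\,\partial_A(\langle e_p,u\rangle\langle e_{p'},v\rangle)=0$, with $A=e_pe_{p'}^\top-e_{p'}e_p^\top$, over $p$ and $p'$. This yields
$$(m-1)\,\mathbb E\langle v,u\rangle=\mathbb E\sum_p\langle e_p,\partial_{A_p}u\rangle,\qquad A_p=e_pv^\top-ve_p^\top.$$
Next,
$$(A_pK-KA_p)u=\langle v,Ku\rangle e_p-\langle v,u\rangle Ke_p-\langle e_p,Ku\rangle v+\langle e_p,u\rangle Kv.$$
Insert this in (B.7) and sum over $p$. The last two terms contribute $O(1)$. The projectors have bounded corank, so dropping them changes the traces by $O(1)$. We obtain
$$\mathbb E\big[\alpha_1\langle v,Ku\rangle+\alpha_0\langle v,u\rangle\big]=O(1/n),\qquad\alpha_1=\frac{\operatorname{tr}M}n,\quad\alpha_0=1-\frac{\operatorname{tr}(MK)}n.$$

By (B.3), $\alpha_0,\alpha_1\in[0,\kappa]$ and $\alpha_0+\alpha_1\ge1/\kappa$. By (B.7) and (F3), both $\langle v,u\rangle$ and $\langle v,Ku\rangle$ have variance $O(1/n)$. Thus $\omega=\mathbb E\alpha_1/\mathbb E(\alpha_0+\alpha_1)$ satisfies $\mathbb E\langle v,K_\omega u\rangle^2=O(1/n)$. This $\omega$ does not depend on the probe, and Markov's inequality concludes the proof. ∎

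The columns of $B_j$ may be nearly dependent. The next lemma shows that probes cannot see the resulting unstable directions.

**Lemma B.4.** *Fix $j\le k$, finitely many probes and $\varepsilon>0$. There is $C$ such that, w.h.p., every $s\in S_j$ admits a vector $\mathbf c$ with $\|\mathbf c\|\le C\|s\|$ and $|\langle\xi,s-B_j\mathbf c\rangle|\le\varepsilon\|s\|$ for all these probes.*

*Proof.* We again use (B.6), freeze the history and drop the index $j$. Let $w$ be a left singular vector of $B$ with singular value in $(0,\eta]$, where $\eta\le1/2$. Then $\|P_Uw\|\le\eta$, so the normalization $w'$ of $P_U^\perp w$ is within $2\eta$ of $w$.

On $\mathcal G$, (B.1) shows that $W$ maps each unit vector of $V$ to a combination of the columns of $B$ with bounded coefficients. Hence $\|P_VW^\top w'\|\le C\eta$.

Under $Q_j$ we have $W=W_\circ+P_U^\perp\widetilde WP_V^\perp$. Here $W_\circ$ is fixed with range in $S$, and $\widetilde W$ has i.i.d. Gaussian entries. Put $W'=W-w'w'^\top W_\circ$. Since $w'^\top W_\circ=w'^\top WP_V$, on $\mathcal G$ we have $\|W-W'\|\le C\eta$ and $\|W'\|\le2\kappa$.

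The law of $W'$ is invariant under rotations fixing $U+\operatorname{range}((I-w'w'^\top)W_\circ)$ pointwise. This subspace has bounded dimension and is orthogonal to $w'$. Therefore
$$\mathbb E_{Q_j}\big[\langle w',\xi(W')\rangle^2\,\mathbf 1_{\|W'\|\le2\kappa}\big]=O(1/n).$$
It follows that w.h.p. $|\langle w,\xi(W)\rangle|\le C\eta$, with $C$ independent of $\eta$, for each of the at most $2j+1$ such vectors $w$.

The component of $s$ along the remaining singular vectors equals $B\mathbf c$ with $\|\mathbf c\|\le\|s\|/\eta$. Taking $\eta$ small proves the claim. ∎

**Lemma B.5.** *Fix $j\le k$, finitely many probes, $\varepsilon>0$ and a finite set $\Lambda_0$. There are a finite set $\Lambda\subset(0,\infty)\setminus\Lambda_0$ and a constant $C$ with the following property. W.h.p. there are $\lambda_1,\dots,\lambda_j\in\Lambda$ and coefficients $|c_{il}|\le C$ such that*
$$\bar u_i=\sum_{l\le j}c_{il}(K+\lambda_lI)^{-1}\bar g$$
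*satisfies $|\langle\xi,u_i-\bar u_i\rangle|\le\varepsilon$ for all $i\le j$ and all these probes.*

*Proof.* The case $j=0$ is empty. We pass from $j$ to $j+1$, making three choices in order.

First, take a finite $\eta$-net of $[0,1]$ inside $(0,1)$, such that the set $\Lambda_1$ of corresponding values $(1-\omega)/\omega$ avoids $\Lambda_0$. For $\omega$ in the net, $\xi_\omega=K_\omega^{-1}\xi$ is a probe. On $\mathcal G$ its norm is at most $\kappa\|\xi\|$, whatever the net. Apply Lemma B.3 to all the $\xi_\omega$ with accuracy $\eta$, and round the resulting parameter to a net point $\omega$. Since $\langle\xi,u_{j+1}\rangle=\langle\xi_\omega,K_\omega u_{j+1}\rangle$,
$$|\langle\xi,u_{j+1}\rangle-\langle\xi_\omega,s\rangle|\le C\eta,\qquad s=P_{S_j}K_\omega u_{j+1},\quad\|s\|\le\kappa.$$
Choose $\eta$ so that $C\eta\le\varepsilon/3$.

Second, Lemma B.4 replaces $s$ by $B_j\mathbf c$, with $\|\mathbf c\|\le C'$, at a further cost of $\varepsilon/3$.

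Third, apply the induction hypothesis to all the probes $\xi$, $\xi_\omega$ and $K\xi_\omega$. Use the forbidden set $\Lambda_0\cup\Lambda_1$ and the accuracy $\varepsilon/(6k(1+C'))$. Then
$$\bar u_{j+1}=K_\omega^{-1}[\bar g,\bar u_1,\dots,\bar u_j,K\bar u_1,\dots,K\bar u_j]\,\mathbf c$$
satisfies $|\langle\xi,u_{j+1}-\bar u_{j+1}\rangle|\le\varepsilon$.

The number $\lambda_{j+1}=(1-\omega)/\omega$ differs from $\lambda_1,\dots,\lambda_j$, and all of them range over fixed finite sets. Partial fractions therefore put $\bar u_{j+1}$ in the required form with bounded coefficients. ∎

Below, $\|\cdot\|_\infty$ is the supremum norm on $[1/\kappa,\kappa]$.

**Lemma B.6.** *There is $c>0$ such that, w.h.p., $\|P(K)\bar g\|\ge c\|P\|_\infty$ for all polynomials $P$ of degree less than $k$.*

*Proof.* Run the Lanczos iteration. That is, let $w_1=\bar g/\|\bar g\|$, and let $w_{i+1}$ be the normalization of $P_i^\perp Kw_i$, where $P_i$ projects on $\operatorname{span}(w_1,\dots,w_i)$.

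Reveal $\bar g,W^\top w_1,Kw_1,W^\top w_2,\dots$ in this order. Each is the product of $W$ or $W^\top$ with a vector that is already known, so ordinary Gaussian conditioning applies.

Just before $Kw_i$ is revealed, $P_i^\perp Kw_i$ is a known vector plus a Gaussian with covariance $t_i^2P_i^\perp/n$. Here $t_i$ is the distance from $\Gamma W^\top w_i$ to the span of $q_0$ and the earlier vectors $\Gamma W^\top w_l$. On $\mathcal G$, (B.1) gives $t_i\ge c$. Hence w.h.p. $\|P_i^\perp Kw_i\|\ge c/2$ for all $i<k$, and also $\|\bar g\|\ge\sigma/2$.

The matrix $[\bar g,K\bar g,\dots,K^{k-1}\bar g]$ thus has bounded columns and a Gram determinant bounded away from zero. Its smallest singular value is therefore bounded below, which is the claim. ∎

**Proof of Theorem 1.** Consider the functions $h(t)=\sum_{l\le k}c_l/(t+\lambda_l)$ with arbitrary $\lambda_l>0$. Each can be written as
$$h(t)=P(t)\Big/\prod_{l\le k}\frac{t+\lambda_l}{1+\lambda_l},\qquad\deg P<k.$$
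On $[1/\kappa,\kappa]$, every factor of the denominator is $1$-Lipschitz with values in $[1/\kappa,\kappa]$. This has two consequences.

- By Lemma B.6, w.h.p. $\|h\|_\infty\le C\|h(K)\bar g\|$ for all such $h$.
- The functions $h/\|h\|_\infty$ are uniformly Lipschitz, so they have a finite $\eta$-net consisting of polynomials $p$.

Apply Lemma B.5, with accuracy $\eta/k$, to the probes $Xv$, $p(K)\bar g$ and $X\Sigma'X^\top p(K)\bar g$.

Write $\hat\theta=X^\top r$ with $r\in U_k$, so that $\|r\|\le\sqrt\kappa\|\hat\theta\|$. By homogeneity, assume $\|r\|=1$. Set
$$\bar r=\sum_i\langle r,u_i\rangle\bar u_i=h(K)\bar g,\qquad\bar\theta=X^\top\bar r.$$
Then $\bar\theta$ has the required form, and $|\langle\xi,r-\bar r\rangle|\le\eta$ for each chosen probe. The probes $Xv$ give the first bound in (4.1).

For the second bound, assume $h\ne0$ and choose $p$ within $\eta$ of $h/\|h\|_\infty$. With constants independent of $\eta$,
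$$\|\bar r\|^2\le\|h\|_\infty\big(|\langle p(K)\bar g,\bar r\rangle|+C\eta\|\bar r\|\big)\le C\|\bar r\|\big(1+\eta\|\bar r\|\big).$$
For small $\eta$, this bounds $\|\bar r\|$, and hence $\|h\|_\infty$, independently of $\eta$. Finally,
$$|\bar\theta^\top\Sigma'(\hat\theta-\bar\theta)|\le\|h\|_\infty\big(|\langle X\Sigma'X^\top p(K)\bar g,r-\bar r\rangle|+C\eta\big)\le C\eta.$$
Taking $\eta$ small finishes the proof. ∎

## C Proofs on the number of rounds

**Proof of Proposition 5.1.** Since $\Sigma_{xx}=I$, we have $P_y\Sigma\theta^*=(\Sigma-I)\theta^*$. Let $\mu$ be the spectral measure of $\Sigma$ at $\theta^*$. It has mean $1$ and variance $\|\Sigma_{yx}\theta_x^*\|^2$. Write
$$\mathcal C_\tau=\mathcal C(\theta^\tau)=\int\frac{s(s-1)}{s+\tau}\,d\mu,\qquad\mathcal A_\tau=\mathcal A(\theta^\tau)=\int\frac{s^2}{s+\tau}\,d\mu.$$
Symmetrizing the double integral gives
$$\mathcal C_{\tau'}\mathcal A_\tau-\mathcal C_\tau\mathcal A_{\tau'}=\frac{\tau'-\tau}2\iint\frac{st(s-t)^2\,d\mu(s)\,d\mu(t)}{(s+\tau)(s+\tau')(t+\tau)(t+\tau')}.\tag{C.1}$$
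So $\mathcal C_\tau/\mathcal A_\tau$ increases with $\tau$. As $\mathcal C_0=0$ and $\tau(0)=\Theta(1)$, we also get $\mathcal S_0=\Omega(1)$.

For (i), Theorem 1 and (3.2) show that $(\mathcal C(\hat\theta),\mathcal A(\hat\theta))$ equals $c_1(\mathcal C_\tau,\mathcal A_\tau)$, up to an arbitrarily small multiple of $\|\hat\theta\|$, for some $\tau\ge\tau(0)$. The claim follows from monotonicity.

For (ii), take $\tau=\tau(0)+1$ and $\tau'=\tau(0)+2$, and let $\lambda,\lambda'$ be the corresponding parameters in (3.1). Set
$$\hat\theta=t_0\big(\mathcal C_{\tau'}\hat\theta_{\rm LR}(\lambda)-\mathcal C_\tau\hat\theta_{\rm LR}(\lambda')\big).$$
The tuning depends only on $\mu$ and the eigenvalues of $\Sigma$, so the procedure is blind. By (3.2), $\mathcal C(\hat\theta)\to0$. By (C.1), w.h.p. $\mathcal A(\hat\theta)\ge ct_0$, while $\|\hat\theta\|\le Ct_0$. A small constant $t_0$ in (3.3) gives the claim. ∎

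### C.1 The hard spectrum

Let $T_k$ be the Chebyshev polynomial of degree $k$, and let $m(s)=\tau_0/(s+\tau_0)$. Define
$$E_k=\frac1{T_k\big(\frac{\chi+1}{\chi-1}\big)}=\frac2{\rho^k+\rho^{-k}},\qquad\Phi(s)=E_k\,T_k\!\left(\frac{2m(s)-m(a)-m(b)}{m(a)-m(b)}\right).$$
Then $\rho^k\le E_k\le\min(1,2\rho^k)$ and $\Phi(0)=1$. Moreover, $|\Phi|\le E_k$ on $[a,b]$, and $\Phi(s_i)=(-1)^iE_k$ at points $a=s_0<\dots<s_k=b$.

Lagrange interpolation gives, for every polynomial $P$ of degree at most $k$,
$$E_kP(0)=\sum_{i=0}^k(-1)^i\nu_i\,m(s_i)^kP(s_i),\qquad\nu_i=\frac{E_k}{m(s_i)^k}\prod_{l\ne i}\frac{s_l}{|s_l-s_i|}.\tag{C.2}$$
Taking $P=\Phi/m^k$ shows that the positive weights $\nu_i$ sum to one. Let $\nu=\sum_i\nu_i\delta_{s_i}$ and
$$\mu=\tfrac12\nu+\tfrac14(\delta_a+\delta_b),\qquad\mu_i=\mu(\{s_i\}).$$
In the next lemma, inner products and norms are those of $L^2(\mu)$, a bar denotes the mean, and $s$ denotes the identity function.

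**Lemma C.1.** *There is a random unit vector $w\perp1$ with the following property. For every $\eta\in(0,1)$ and every $\psi(s)=\sum_{l\le k}c_l\,s/(s+\tau_l)$ with all $\tau_l\ge\tau_0$, with probability at least $1-3\eta$,*
$$|\langle w,\psi\rangle\langle w,s\rangle|\ge\frac{\eta^3}{15}\Big(1-\frac ab\Big)\big(1-m(a)^2\big)\,E_k\,|\langle s,\psi\rangle|.$$

*Proof.* For $0\le J\le k$, define $f_J(s_i)=(-1)^im(s_i)^J\nu_i/\mu_i$, so that $\|f_J\|\le2m(a)^J$. Let $\hat s$ be the normalization of $s-\bar s$. With independent standard Gaussians $\zeta',\zeta_0,\dots,\zeta_k$, set
$$\zeta=\zeta'\hat s+\sum_{J=0}^k\zeta_J(f_J-\bar f_J),\qquad w=\zeta/\|\zeta\|.$$
Then
$$\mathbb E\|\zeta\|^2\le\frac5{1-m(a)^2},\qquad\operatorname{Var}\langle\zeta,s\rangle\ge\|s-\bar s\|^2\ge\frac{(b-a)^2}8.$$

Let $\Delta(s)=\prod_l(1+s/\tau_l)$. Since $\tau_l\ge\tau_0$,
$$m^k\Delta=\prod_l\Big(\frac{\tau_0}{\tau_l}+\Big(1-\frac{\tau_0}{\tau_l}\Big)m\Big)=\sum_{J=0}^kp_Jm^J$$
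for a probability vector $(p_J)$. Apply (C.2) to $P=(\bar\psi-\psi)\Delta$. As $\psi(0)=0$, this gives
$$E_k\bar\psi=\sum_Jp_J\langle f_J,\bar\psi-\psi\rangle.$$
So $|\langle f_J-\bar f_J,\psi\rangle|\ge E_k|\bar\psi|$ for some $J$. Because $s\in\operatorname{span}(1,\hat s)$ and $\|s\|\le b$,
$$\operatorname{Var}\langle\zeta,\psi\rangle\ge E_k^2\bar\psi^2+\langle\hat s,\psi\rangle^2\ge E_k^2\langle s,\psi\rangle^2/b^2.$$

A centered Gaussian is at least $\eta$ standard deviations from zero with probability at least $1-\eta$. Apply this to $\langle\zeta,\psi\rangle$ and $\langle\zeta,s\rangle$, apply Markov's inequality to $\|\zeta\|^2$, and use $5\sqrt8<15$. ∎

### C.2 Lower and upper bounds

**Proof of Theorem 2.** For large $d$, consider the reference instance
$$\Sigma_0=\operatorname{diag}(s_0,\dots,s_k,\varsigma,\dots,\varsigma),\qquad\theta^*=(\sqrt{\mu_0},\dots,\sqrt{\mu_k},0,\dots,0),$$
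where $\varsigma=1+O(1/d)$ is chosen so that the trace is $2d$. Identify $f\in L^2(\mu)$ isometrically with the vector $(f(s_i)\sqrt{\mu_i})_i$ in the first $k+1$ coordinates. Then $\theta^*$ corresponds to $1$, and $\Sigma_0\theta^*$ corresponds to $s$.

At $\tau=\tau_0$, the right side of (3.1) tends to $\gamma/(1+\tau_0)=1$. Hence $\tau(\lambda)\ge\tau_0$ for each fixed $\lambda>0$ and all large $n$.

Let $\hat\theta_0$ be the output on the reference instance. Apply Theorem 1 to the first $k+1$ coordinate vectors, and apply (3.2) to each $\lambda\in\Lambda$. For any fixed $\varepsilon'>0$, w.h.p. the first $k+1$ coordinates of $\hat\theta_0$ are within $\varepsilon'\|\hat\theta_0\|$ of a function $\psi$ as in Lemma C.1.

For $w$ as in that lemma, let $R_w$ be the reflection exchanging $w$ with the last coordinate vector. It fixes $\theta^*$, so $(R_w\Sigma_0R_w,\theta^*)\in\mathcal P(a,b)$. By blindness, the output on this instance has the law of $\hat\theta=R_w\hat\theta_0$.

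The matrix $R_wP_yR_w$ projects on the span of $w$ and the coordinates $d+1,\dots,2d-1$. Therefore, on the new instance,
$$\mathcal C(\hat\theta)=(w^\top\hat\theta_0)(w^\top\Sigma_0\theta^*),\qquad\mathcal A(\hat\theta)=\hat\theta_0^\top\Sigma_0\theta^*.$$
These are within $b\varepsilon'\|\hat\theta\|$ of $\langle w,\psi\rangle\langle w,s\rangle$ and $\langle s,\psi\rangle$, respectively.

Draw $w$ independently of $\hat\theta_0$, and use Lemma C.1 with $\eta=\delta/4$. For small $\varepsilon'$, (5.1) holds with joint probability at least $1-3\delta/4-o(1)$, where
$$c_0=\frac{(\delta/4)^3}{15}\Big(1-\frac ab\Big)\big(1-m(a)^2\big).$$
By Fubini's theorem, for each large $n$ some deterministic $w$ achieves probability at least $1-\delta$.

Inequality (5.2) is trivial unless $\mathcal L(\hat\theta)\le\mathcal L(0)$. In that case $\|\hat\theta\|_\Sigma\le2\sqrt b$, so $\|\hat\theta\|$ is bounded. Then (5.2) follows from (3.3) and from (5.1) applied with a smaller $\varepsilon$. ∎

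**Proof of Proposition 5.2.** Let $\tau_l=\tau_0(5/4)^{l/k^2}$, and define
$$\psi(s)=1-\Phi(s)\prod_{l=1}^k\frac{1+s/\tau_0}{1+s/\tau_l}.$$
This rational function is bounded at infinity, vanishes at $0$, and has at most simple poles, located at the points $-\tau_l$. Thus $\psi(s)=\sum_lc_l\,s/(s+\tau_l)$, with coefficients depending only on $k$, $a/\tau_0$ and $b/\tau_0$. On $[a,b]$,
$$|1-\psi|\le E_k\prod_l\frac{\tau_l}{\tau_0}\le\tfrac52\rho^k.\tag{C.3}$$

Define $\lambda_l$ by (3.1) with $\tau=\tau_l$. By Jensen's inequality and $\operatorname{tr}\Sigma=2d$, the right side of (3.1) is at most $2d/(n(1+\tau_l))$, whose limit is less than $1$. So $\lambda_l$ stays in a compact subset of $(0,\infty)$.

Set $\hat\theta=\sum_lc_l\hat\theta_{\rm LR}(\lambda_l)$. This procedure is blind. By (3.2), $\hat\theta$ agrees asymptotically with $\psi(\Sigma)\theta^*$ against bounded deterministic vectors. Now (5.3) follows from (C.3), from $\mathcal C(\theta^*)=0$, and from $\|\Sigma\theta^*\|\le\sqrt{b/a}\,\|\theta^*\|_\Sigma^2$.

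On a hard instance, the $k+1$ distinguished eigenvectors contribute at most $\frac{25}4\rho^{2k}\|\theta^*\|_\Sigma^2+o(1)$ to $\mathcal L(\hat\theta)-\sigma^2$. The remaining ones contribute at most $\varsigma\|\hat\theta\|^2$. Applying (F1) to those remaining directions gives, w.h.p.,
$$\|\hat\theta_{\rm LR}(\lambda_l)\|^2\le\frac{\|\bar g\|^2}{\lambda_{\min}(K)}\le\frac{\mathcal L(0)+o(1)}{(\sqrt\gamma-1)^2}.$$
This proves (5.4) with $C_k=2(\sum_l|c_l|)^2$.

For the last claim, repeat the construction with
$$\psi(s)=1-\frac{\prod_{i=0}^k(1-s/s_i)}{\prod_{l=1}^{k+1}(1+s/\tau_l)}.$$
It uses $k+1$ ridge estimators, and $\psi(\Sigma)\theta^*=\theta^*$ on every hard instance. The claim then follows from (3.2). ∎
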